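# Minimax Prediction of Signals with Unknown Shift-Invariant Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider forecasting, from $n$ noisy samples, a signal that solves an unknown linear recurrence of order $s$ with no exponentially growing solutions. Sums of $s$ sinusoids with arbitrary frequencies and amplitudes are the basic example. For $s\le n^{1/2-\epsilon}$, we show that the minimax squared error is of order $\sigma^2s^2\log(n)/n$ at every horizon $h\le n/s^2$. At longer horizons, up to $n/2$, it is multiplied by $\exp(\Theta(s\sqrt{h/n}))$. Thus the whole class is only a logarithmic factor harder than a polynomial trend of degree $s-1$. The rate is attained by a second-order cone program, whereas the guarantee of Ostrovskii, Harchaoui, Juditsky and Nemirovski for this problem grows as $s^6$. The main step is to construct, for every such recurrence, a one-sided reproducing filter of optimal size in a multiscale Fourier norm. Finally, at the cost of one more logarithm, we extend the one-step bound to all non-explosive Gaussian state-space models with scalar output, uniformly over their parameters and initial states.

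## 1 Introduction

We consider the problem of forecasting a discrete-time signal whose structure is unknown. The observations are
$$y_t=x_t+\varepsilon_t+\sigma\zeta_t,\qquad t=1,\dots,n. \tag{1}$$
Here $\zeta_t$ are i.i.d. circular complex Gaussian variables with $\mathbb E|\zeta_t|^2=1$, and $\varepsilon$ is a deterministic perturbation with $\|\varepsilon\|_2\le\varkappa\sigma$. All upper bounds below also hold for real Gaussian noise. The signal belongs to the following class.

**Definition 1.1 (Quasi-stable signals).** A polynomial $p$ is *quasi-stable* if $p(0)=1$ and $p$ has no zeros in the open unit disk. The class $\mathcal X_s$ consists of all sequences $(x_t)_{t\ge1}$ such that $\sum_\tau p_\tau x_{t-\tau}=0$ for all $t>s$, for some quasi-stable $p$ of degree at most $s$.

This class contains sums of $s$ damped or undamped sinusoids, polynomials of degree less than $s$, and polynomially modulated sinusoids of total order $s$. Amplitudes are unbounded, and frequencies may be arbitrarily close. The goal is to estimate $x_{n+h}$. This is called **filtering** when $h=0$ and **prediction** when $h\ge1$. Some stability condition is needed, since a fixed explosive mode cannot be predicted consistently even when its rate is known [OHJN21, Section 3.1].

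The standard approach to unknown recurrences is to fit a convolution filter to the data and compare it with an oracle filter that reproduces the signal [Nem91, GN97, JN09, HJNO15]. For roots on the unit circle, [OHJN21, Proposition 3.5] gives a one-sided oracle of $\ell_2$-norm $\rho/\sqrt n$ with $\rho^2=O(s^2\log n)$. The pointwise error bound in that paper is cubic in $\rho$, so the squared prediction error is bounded by $O(\sigma^2s^6\log^3(n)/n)$.

Ostrovskii [Ost24] later proved that the squared error *averaged over the observation window* is $\sigma^2s/n$ up to logarithms. This does not settle prediction. Passing from the average to the endpoint costs a factor $s^2$, by the Nikolskii inequality for exponential sums [Erd17]; see [Zha26] for the growth beyond the endpoint. That route gives $\sigma^2s^3/n$ up to logarithms, and it needs an estimate that is itself a short exponential sum.

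Two special cases show what one can hope for. If the signal is known to be a polynomial of degree less than $s$, the risk is of order $\sigma^2s^2/n$ because of the boundary effect. If the frequencies are unknown but lie on the Fourier grid, the task is to estimate the sum of the entries of a sparse vector. There is then no boundary effect, but the risk is of order $\sigma^2s^2\log(1+n/s^2)/n$ [CCT17]. Each difficulty costs a factor $s$ over the parametric rate $s/n$, and $\mathcal X_s$ has both. This raises the following question:

*Do these two costs multiply, or can an unknown recurrence be predicted, by a tractable method, almost as well as a polynomial trend?*

**Contributions.** We show that the costs do not multiply.

- We determine the minimax rate of filtering and prediction on $\mathcal X_s$, including its dependence on $h$ and $\varkappa$, and attain it by convex optimization (Theorems 2.1 and 2.2).
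- We measure filters in a norm that uses Fourier atoms of all lengths, and prove that every quasi-stable recurrence has a one-sided oracle of norm $O(s/\sqrt n)$ (Theorem 3.1). In the single-scale Fourier $\ell_1$-norm of the earlier work, the order $s^2/\sqrt n$ is unavoidable (Appendix C).
- We extend the one-step bound to recurrences driven by noise (Theorem 2.3).

The last result relates to learning the Kalman filter. The guarantees of [TP23, RJR20], and those of [RAH26] for systems driven by known inputs, concern cumulative loss. They depend on stability margins, spectral restrictions or norms of the system. Our bound holds at a single time, and involves only the order of the system and its innovation variance.

**Organization of further sections.** Section 2 presents the estimators and their risk bounds. Section 3 states the results on oracle filters. The proofs are in the appendices.

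### 1.1 Notation

Symbols $c,C,c_i,C_i,n_0$ denote positive absolute constants; $c$ and $C$ may change from line to line. For $\alpha\in(0,1/2]$ we put $L=\log(n/\alpha)$.

The open unit disk is $\mathbb D$ and the unit circle is $\mathbb T$. Integrals over subsets of $\mathbb T$ use the uniform probability measure, and $|I|$ is the length of an arc $I$.

Filters are identified with polynomials $f=\sum_\tau f_\tau z^\tau$, and $[f*y]_t=\sum_\tau f_\tau y_{t-\tau}$. The space of polynomials of degree less than $m$ is $\mathcal P_m$. The norms $\|f\|_1$ and $\|f\|_2$ are those of the coefficient vector, and $\|f\|_{\mathbb T}=\max_{\mathbb T}|f|$.

## 2 Main results

**Preliminaries.** Fix a bandwidth $m$. The *atoms* are the $8m^2$ filters
$$\chi_{\ell,w}(z)=\ell^{-1/2}\sum_{\tau=0}^{\ell-1}w^\tau z^\tau,\qquad 1\le\ell\le m,\quad w^{8m}=1 .$$
For a sequence $y$ and a filter $\varphi\in\mathcal P_m$, define
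$$\|y\|_{*,t}=\max_{\ell,w}\big|[\chi_{\ell,w}*y]_t\big|,\qquad \|\varphi\|_{\mathcal A}=\min\Big\{\sum|c_{\ell,w}|:\ \varphi=\sum c_{\ell,w}\chi_{\ell,w}\Big\}.$$
The first quantity is the largest normalized Fourier coefficient of $y$ over windows ending at $t$. It is a modulated version of Nemirovski's multiresolution norm [Nem85]. The two norms are dual. In particular,
$$|[\varphi*y]_t|\le\|\varphi\|_{\mathcal A}\|y\|_{*,t}. \tag{2}$$
Atoms have unit $\ell_2$-norm, so $\|\varphi\|_2\le\|\varphi\|_{\mathcal A}$.

**Construction of estimators.** For $h\ge1$, we measure the past errors of a filter $\varphi\in\mathcal P_m$ by
$$\operatorname{Res}(\varphi)=\|(1-z^h\varphi)*y\|_{*,n}.$$
The forecast is $\widehat x_{n+h}=[\widehat\varphi*y]_n$, where $\widehat\varphi$ solves one of two second-order cone programs:
$$\widehat\varphi\in\operatorname*{Argmin}_{\varphi\in\mathcal P_m}\{\operatorname{Res}(\varphi):\ \|\varphi\|_{\mathcal A}\le R\}, \tag{Con}$$
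$$\widehat\varphi\in\operatorname*{Argmin}_{\varphi\in\mathcal P_m}\{\|\varphi\|_{\mathcal A}:\ \operatorname{Res}(\varphi)\le\lambda\}. \tag{Dan}$$
The second has the form of the Dantzig selector [CT07]. For $h=0$, we discard $y_n$ and predict one step ahead from time $n-1$, with the same $m$.

### 2.1 Oracle inequality for pointwise loss

The following deterministic inequality uses the commutation argument of [Nem91, JN09].

**Proposition 2.1.** *Suppose that $\varphi^o\in\mathcal P_m$ satisfies $\|\varphi^o\|_{\mathcal A}\le R$ and $\operatorname{Res}(\varphi^o)\le\lambda$. Then any optimal solution of (Con) or of (Dan) satisfies*
$$\big|[\widehat\varphi*y]_n-[\varphi^o*y]_n\big|\le2R\lambda .$$

### 2.2 Minimax rates of filtering and prediction

Throughout this subsection,
$$n\ge n_0,\qquad 1\le s\le\sqrt n,\qquad 0\le h\le n/2,\qquad m=\lfloor n/5\rfloor .$$

**Theorem 2.1.** *Use (Con) with $R=C_1sn^{-1/2}\exp(C_1s\sqrt{h/n})$. For all $x\in\mathcal X_s$ and $\alpha\in(0,1/2]$, with probability at least $1-\alpha$,*
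$$|\widehat x_{n+h}-x_{n+h}|\le C\,\frac{\sigma s}{\sqrt n}\,\big(\sqrt L+\varkappa\big)\,e^{Cs\sqrt{h/n}} .$$
*If $h\le n/s^2$, the same holds for (Dan) with $\lambda=C_2\sigma(\sqrt L+\varkappa)$.*

Thus (Con) needs neither $\sigma$ nor $\varkappa$, and (Dan) does not need $s$.

**Theorem 2.2.** *For every estimator $\widehat x_{n+h}$, there are a sum $x$ of at most $s$ undamped sinusoids and a perturbation with $\|\varepsilon\|_2\le\varkappa\sigma$ such that, with probability at least $1/5$,*
$$|\widehat x_{n+h}-x_{n+h}|\ge c\,\frac{\sigma s}{\sqrt n}\,\Big(\sqrt{\log(en/s^2)}+\varkappa\Big)\,e^{cs\sqrt{h/n}} .$$

Let $\mathcal R=\inf\sup\mathbb E|\widehat x_{n+h}-x_{n+h}|^2$. The infimum is over all estimators, and the supremum is over $x\in\mathcal X_s$ and $\|\varepsilon\|_2\le\varkappa\sigma$. Since (Con) does not depend on $\alpha$, its tail bound can be integrated. This gives the following.

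**Corollary 2.1.**
$$c\,\frac{\sigma^2s^2}{n}\Big(\log\frac{en}{s^2}+\varkappa^2\Big)e^{cs\sqrt{h/n}}\ \le\ \mathcal R\ \le\ C\,\frac{\sigma^2s^2}{n}\big(\log n+\varkappa^2\big)e^{Cs\sqrt{h/n}} .$$
*In particular, if $s\le n^{1/2-\epsilon}$ and $h\le n/s^2$, then $\mathcal R\asymp\sigma^2s^2(\log n+\varkappa^2)/n$, with constants depending only on $\epsilon$.*

**Discussion of the results.** Predicting $n/s^2$ steps ahead is, in order, no harder than filtering. Beyond that horizon the risk grows exponentially in $s\sqrt{h/n}$. For $s\ge\sqrt n$ the risk is at least $c\sigma^2$, by monotonicity in $s$, so consistent prediction is impossible there.

The bounds leave two gaps. The logarithms differ in the window $s=n^{1/2-o(1)}$, and the constants in the two exponents are not matched.

When all roots of $p$ lie on $\mathbb T$, time can be reversed. This gives a uniform bound on the entire observation domain, including both ends.

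**Corollary 2.2 (Full recovery).** *Let $n\ge4\max(n_0,s^2)$, and let $x$ solve on $\mathbb Z$ a recurrence of order at most $s$ whose roots all lie on $\mathbb T$. There is an estimator, computed from $n$ programs of the form (Con), such that with probability at least $1-\alpha$,*
$$\max_{1\le t\le n}|\widehat x_t-x_t|\le C\sigma sn^{-1/2}\big(\sqrt L+\varkappa\big).$$

For $s\le n^{1/2-\epsilon}$ and fixed $\alpha<1/5$, this is optimal by Theorem 2.2 with $h=0$.

### 2.3 Recurrences driven by noise

We now allow the noise to enter the dynamics.

**Assumption 2.1.** There are quasi-stable polynomials $p,q$ of degree at most $s$, a number $\sigma>0$, and i.i.d. standard Gaussian variables $(e_t)_{t\in\mathbb Z}$, real or circular complex, such that
$$[p*y]_t=\xi_t:=\sigma[q*e]_t,\qquad t>s .$$
Moreover, for every $t$, the vector $(y_1,\dots,y_t)$ is independent of $(\xi_u)_{u>t+s}$.

Model (1) with $\varepsilon=0$ is the case $q=p$. The assumption also covers ARMA and ARIMA processes with arbitrary initial values. Unit roots of any multiplicity are allowed in both polynomials.

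More generally, consider a state-space model
$$\theta_{t+1}=A\theta_t+w_t,\qquad y_t=b^{\mathsf T}\theta_t+v_t .$$
Here $A$ is $s\times s$ with spectral radius at most one, $\theta_1$ is any fixed vector, and the pairs $(w_t,v_t)$ are i.i.d. centered Gaussian, real or circular. Take $p=\det(I-zA)$. By the Cayley–Hamilton theorem, $\xi_t=[p*y]_t$ is a fixed linear function of the noises at times $t-s,\dots,t$. Unless $\xi\equiv0$, the Fejér–Riesz theorem and the Wold decomposition give $\xi=\sigma q*e$ as required.

The ideal forecast error is the steady-state innovation $\sigma e_{n+1}$. The following procedure approaches it using only the data and $\alpha$. Let $m$ be the largest power of two not exceeding $c_0n/L$, and put $\delta_\ell=\sqrt{\ell/m}$.

1. With $J=\{t:n/4<t\le n/2\}$, define the Hermitian form $\widehat\Gamma(v)=|J|^{-1}\sum_{t\in J}|[v*y]_t|^2$ on $\mathcal P_m$.
2. For each dyadic block $B\subseteq\{0,\dots,m-1\}$, define a form $\Sigma_B$ on the space $\mathcal P_B$ of filters supported in $B$. For singletons, $\Sigma_B=\widehat\Gamma$. If $B$ has length $\ell$ and halves $B',B''$, diagonalize $D_B=\Sigma_{B'}\oplus\Sigma_{B''}$ in a $\widehat\Gamma$-orthonormal basis of $\mathcal P_B$. Obtain $\Sigma_B$ by moving each eigenvalue to the nearest point of $[e^{-\delta_\ell},e^{\delta_\ell}]$. Let $\Sigma$ be the form for the whole block.
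3. Take a $\Sigma$-orthonormal basis $v_1,\dots,v_m$ of $\mathcal P_m$, and factor
$$\frac1m\sum_i|v_i|^2=\frac{|\widehat F|^2}{\widehat\sigma^2}\quad\text{on }\mathbb T, \tag{3}$$
with $\widehat F\in\mathcal P_m$ quasi-stable and $\widehat\sigma>0$.
4. Apply (Dan) to $\widetilde y=\widehat F*y$ with $h=1$ and $\lambda=C_3\widehat\sigma\sqrt L$. Output
$$\widehat y_{n+1}=[\widehat\varphi*\widetilde y]_n-\sum_{\tau\ge1}\widehat F_\tau y_{n+1-\tau}.$$

If a step is undefined, output zero. Step 2 exploits the low rank of the dependence between past and future, as canonical correlation methods do [Aka75]. The function (3) is the reciprocal of Capon's spectral estimate [Cap69] for $\Sigma$. The computation consists of $O(m)$ eigenvalue problems, one spectral factorization and one cone program. We do not analyze rounding errors.

**Theorem 2.3.** *Under Assumption 2.1, if $n\ge C_4s^2L$, then with probability at least $1-\alpha$,*
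$$\big|y_{n+1}-\widehat y_{n+1}-\sigma e_{n+1}\big|^2\le C\sigma^2\,\frac{s\,(s+\log(1/\alpha))\,L^2}{n}.$$

In model (1) with $\varepsilon=0$, one has $y_{n+1}-\sigma e_{n+1}=x_{n+1}$. So for fixed $\alpha<1/5$ and $s\le n^{1/2-\epsilon}$, Theorem 2.2 shows that this bound is optimal up to one factor of $\log n$.

## 3 Shift-invariance and predictability

All the upper bounds rest on the following theorem.

**Theorem 3.1.** *Let $p$ be quasi-stable of degree at most $s$, let $m\ge C_0s$, and put $a=C_5s^2/m$. There is $\eta\in\mathcal P_m$ such that $H=1-z\eta$ is divisible by $p$, has no zeros in $\mathbb D$, and satisfies*
$$\|H\|_{\mathbb T}\le e^{a},\qquad \|\eta\|_{\mathcal A}\le Ce^{a}\frac{s}{\sqrt m}.$$

Uniform bounds of this type for polynomials with prescribed zeros are known [TV07]. The new part is the bound on $\|\eta\|_{\mathcal A}$. By (2), it implies that when also $m\ge s^2$, every $x\in\mathcal X_s$ satisfies
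$$|x_{t+1}|\le Csm^{-1/2}\|x\|_{*,t},\qquad t\ge m+s .$$
This is an endpoint Nikolskii inequality in which the $\ell_2$-norm of the window is replaced by a single local Fourier coefficient, with no loss in order. The replacement matters because the $\ell_2$-norm of the noise is of order $\sqrt m$, while its $*$-norm is of order $\sqrt{\log m}$.

The absence of zeros allows us to pass to longer horizons.

**Proposition 3.1.** *Under the premise of Theorem 3.1, for every $h\ge1$ there is $\varphi^o\in\mathcal P_m$ such that $1-z^h\varphi^o$ is divisible by $p$ and*
$$\|1-z^h\varphi^o\|_{\mathbb T}\le e^{a+\sqrt{8ah}},\qquad\|\varphi^o\|_{\mathcal A}\le Ce^{a+\sqrt{8ah}}\frac s{\sqrt m}.$$

## A Construction of the oracle filters

### A.1 The Christoffel function

The function $\psi$ below is, up to reflection, one minus the two-sided reproducing filter of [Ost24], which is the source of the facts $0\le\psi\le1$ and $\int\psi=1-s/k$. We need information on its logarithm.

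**Lemma A.1.** *Let $p$ be quasi-stable of degree at most $s$, and let $k\ge Cs$. Let $u_1,\dots,u_{k-s}$ be an $\ell_2$-orthonormal basis of $p\mathcal P_{k-s}$. On $\mathbb T$, put*
$$\psi=\frac1k\sum_i|u_i|^2,\qquad\nu=-\tfrac12\log\psi .$$

*(i) One has $\psi\le1$. Also $\psi=|g|^2$, where $g\in\mathcal P_k$ is divisible by $p$, has no zeros in $\mathbb D$, and $g(0)>0$.*

*(ii) There are finitely many disjoint arcs $I_j$, $j\ge1$ (possibly none), such that*
$$\sum_j|I_j|\le\frac{Cs}k,\qquad 0<M_j:=\int_{I_j}\nu\le8k|I_j|^2,\qquad M_0:=\int_{\mathbb T\setminus\bigcup I_j}\nu\le\frac{Cs}k .$$
*Consequently, $\sum_{j\ge1}\sqrt{M_j}\le Cs/\sqrt k$ and $\int_{\mathbb T}\nu\le Cs^2/k$.*

*Proof.* For any orthonormal basis of $\mathcal P_k$, the squared moduli sum to $k$ on $\mathbb T$. Hence $\psi\le1$. The ratio $\psi/|p|^2$ is a positive trigonometric polynomial of degree less than $k-s$, so the Fejér–Riesz theorem gives (i).

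Since $\int(1-\psi)=s/k$, we have $\int\min(\nu,1)\le Cs/k$. So $\{\nu>1\}$ is a finite union of open arcs of total length at most $Cs/k\le1$. Let $I$ be one of these arcs and $z_0$ one of its endpoints. Then $\nu(z_0)=1$.

For $|\beta|\le1$ and $0\le r\le1$, one has $|1-r\beta|\ge\frac{1+r}2|1-\beta|$. Applying this to each linear factor of $g$, as in [Riv60], gives
$$-\log|g(rz_0)|\le1+k(1-r).$$
A polynomial without zeros in $\mathbb D$ is outer, so the left side is the Poisson integral of $\nu\ge0$. Take $1-r=|I|$. The Poisson kernel is then at least $1/(4|I|)$ on $I$, whence
$$\int_I\nu\le4|I|\,(1+k|I|).$$
Let the $I_j$ be the arcs of length at least $1/k$. Each shorter arc contributes at most $8|I|$ to $M_0$. This proves (ii). ∎

### A.2 Proof of Theorem 3.1

Apply Lemma A.1 with $k=\lfloor m/2\rfloor$. Split the outer representation of $g$ as $g=g_0\prod_{j\ge1}g_j$, where
$$g_j(z)=\exp\Big(-\int_{I_j}\frac{w+z}{w-z}\,\nu(w)\Big),\qquad I_0:=\mathbb T\setminus\bigcup_{j\ge1}I_j .$$
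Write $d=1-|z|$. Each factor satisfies $|g_j|\le1$ in $\mathbb D$. Cauchy's estimate and direct differentiation give
$$|g_j'(z)|\le\frac1d,\qquad|g_j'(z)|\le\int_{I_j}\frac{2\nu(w)}{|w-z|^2}. \tag{4}$$
For $j\ge1$, fix an endpoint $z_j$ of $I_j$ and write $\rho_j=|z-z_j|$. Sums over $j$ below run over $j\ge1$.

Used alone, $g$ would lose a factor $\log s$ in Step 2°. We first build a multiplier that removes this loss.

**Step 1°: a damping factor.** Using principal square roots, define on $\mathbb D$
$$b_j(z)=1+\frac{M_j}{1-\bar z_jz},\qquad W=\Big(1+\sum_j\big(\sqrt{b_j}-1\big)\Big)^{-1}.$$
We have $\operatorname{Re}b_j\ge1$ and $|b_j|\ge\max(1,M_j/\rho_j)$. Hence $\operatorname{Re}\sqrt{b_j}\ge\max(1,\sqrt{|b_j|/2})$, and $\operatorname{Re}(1/W)\ge\operatorname{Re}\sqrt{b_j}$ for every $j$. It follows that $\operatorname{Re}W>0$, $|W|\le1$, and
$$|W|^2\le\frac2{|b_j|}\le\frac{2\rho_j}{M_j},\qquad|W'|\le\sum_j\frac{M_j}{\rho_j^2}\min\Big(1,\frac{\rho_j}{M_j}\Big)^{3/2}. \tag{5}$$
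Also $W(0)\ge\exp(-\sum_jM_j)$.

Let $\Phi(w)=k^{-1}|1+w+\dots+w^{k-1}|^2$ be the Fejér kernel, and put $V(z)=\int_{\mathbb T}W(zw)\Phi(w)$. Then $V\in\mathcal P_k$ and $V(0)=W(0)$. In $\mathbb D$ we have $\operatorname{Re}V>0$ and $|V|\le1$. Since $\int|1-w|^{1/2}\Phi(w)\le Ck^{-1/2}$ and $\rho_j\ge d$, (5) gives
$$|V(z)|\le C\min(1,\rho_j/M_j)^{1/2}\qquad\text{when }d\ge1/k. \tag{6}$$

Set $G=gV$ and $H=G/G(0)$. The polynomial $G$ has degree at most $m$, is divisible by $p$, has no zeros in $\mathbb D$, and is bounded there by one. Moreover $G(0)\ge\exp(-2\int\nu)\ge e^{-a}$ for a suitable $C_5$. It remains to bound $\|\eta\|_{\mathcal A}$ for $\eta=(1-H)/z$.

**Step 2°: an area integral.** With $r_0=1-1/k$, define the truncated Besov seminorm
$$\mathcal B(f)=\iint_{|z|\le r_0}|f'(z)|\,d^{-1/2}\,\mathrm dA(z).$$
We claim that
$$\mathcal B(G)\le Cs/\sqrt k. \tag{7}$$
We use $|G'|\le|V'|+|g_0'|+\sum_j|V||g_j'|$ and bound the three contributions in turn. A circle $|z|=r$ meets $\{\rho_j\le\rho\}$ in a set of length at most $2\pi\rho$. Therefore
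$$\iint_{\mathbb D\cap\{\rho_j\le\rho\}}d^{-\beta}\,\mathrm dA\le C\rho^{2-\beta},\qquad\beta\in\{1/2,\,5/6\}. \tag{8}$$

*The term $V'$.* By rotation invariance and convexity, $\mathcal B(V)\le\mathcal B(W)$. Split $\mathbb D$ into shells $\rho/2<\rho_j\le\rho$ with $\rho=2^iM_j$. By (5) and (8),
$$\mathcal B(W)\le C\sum_j\sqrt{M_j}\sum_{i\in\mathbb Z}\min(2^{-i/2},2^{i})\le Cs/\sqrt k .$$

*The term $g_0'$.* By (4), the mean of $|g_0'|$ over the circle $|z|=r$ is at most $2M_0/(1-r^2)$. Hence $\mathcal B(g_0)\le CM_0\sqrt k\le Cs/\sqrt k$.

*The terms $Vg_j'$.* On $\{\rho_j\le2|I_j|\}$, the first bound in (4) gives a contribution of at most $C|I_j|\sqrt k$. Elsewhere, the second bound gives $|g_j'|\le8M_j/\rho_j^2$. Combining the two bounds on that region,
$$|g_j'|\le d^{-1/3}(8M_j/\rho_j^2)^{2/3}.$$
By (6), and (8) with $\beta=5/6$, the shell with $\rho=2^iM_j$ contributes at most
$$C\min(1,2^{i/2})\,M_j^{2/3}\rho^{-1/6}=C\sqrt{M_j}\,\min(2^{-i/6},2^{i/3}).$$
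Summing over $i$ and $j$ gives at most $C\sum_j(|I_j|\sqrt k+\sqrt{M_j})\le Cs/\sqrt k$. This proves (7).

**Step 3°: duality.** Let $u_0,\dots,u_{m-1}$ be numbers whose partial sums $S_\ell(w)=\sum_{\tau<\ell}u_\tau w^\tau$ satisfy $|S_\ell(w)|\le\sqrt\ell$ whenever $\ell\le m$ and $w^{8m}=1$. By duality, $\|\eta\|_{\mathcal A}$ is the supremum of $|\sum\eta_\tau u_\tau|$ over such $u$. Bernstein's inequality gives $|S_\ell|\le2\sqrt\ell$ on all of $\mathbb T$.

Put $E(z)=\sum_{\tau<m}u_\tau r_0^{-2\tau-2}\bar z^\tau$. Orthogonality of monomials yields
$$\sum_{\tau<m}G_{\tau+1}u_\tau=\frac1\pi\iint_{|z|\le r_0}G'(z)E(z)\,\mathrm dA(z).$$
For $|z|\le r_0$, let $\theta=|z|/r_0^2$. Since $r_0^{-2m}\le C$ and $d\ge1/k$, we have $|1-\theta|\le Cd$, and $\theta^{\ell-1}\le Ce^{-d\ell}$ for $1\le\ell\le m$. Summation by parts gives
$$|E(z)|\le C\Big(d\sum_{\ell\ge1}\sqrt\ell\,e^{-d\ell}+\sqrt m\,e^{-dm}\Big)\le Cd^{-1/2}.$$
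Hence $|\sum G_{\tau+1}u_\tau|\le C\mathcal B(G)$. Since $\eta_\tau=-G_{\tau+1}/G(0)$, the theorem follows from (7). ∎

### A.3 Proof of Proposition 3.1

Let $U$ be the Taylor polynomial of $1/H$ of degree $h-1$. Then $HU=1-z^h\varphi^o$ with $\varphi^o\in\mathcal P_m$. Comparing the terms of degree at least $h$ gives
$$\varphi^o=\sum_{j<h}U_j\,T^{h-1-j}\eta,\qquad Tf:=\frac{f-f(0)}z .$$
The operator $T$ maps $\chi_{\ell,w}$ to $w\sqrt{1-1/\ell}\,\chi_{\ell-1,w}$, and to zero if $\ell=1$. So it is a contraction for $\|\cdot\|_{\mathcal A}$. Therefore
$$\|\varphi^o\|_{\mathcal A}\le\|U\|_1\|\eta\|_{\mathcal A},\qquad\|HU\|_{\mathbb T}\le e^a\|U\|_1 .$$

The function $a-\log H$ is analytic in $\mathbb D$, has nonnegative real part, and equals $a$ at the origin. By Carathéodory's inequality, its other Taylor coefficients have modulus at most $2a$. So the coefficients of $1/H$ are dominated by those of $\exp(2az/(1-z))$. Evaluating this majorant at $z=1/(1+\vartheta)$ gives
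$$\|U\|_1\le(1+\vartheta)^he^{2a/\vartheta}\le e^{h\vartheta+2a/\vartheta}.$$
The choice $\vartheta=\sqrt{2a/h}$ completes the proof. ∎

## B Proofs of the risk bounds

### B.1 Proof of Proposition 2.1

For either program, $\|\widehat\varphi\|_{\mathcal A}\le R$ and $\operatorname{Res}(\widehat\varphi)\le\lambda$. Apply the identity
$$\widehat\varphi-\varphi^o=\widehat\varphi\,(1-z^h\varphi^o)-\varphi^o(1-z^h\widehat\varphi)$$
to $y$ at time $n$, and use (2) on both terms. ∎

### B.2 Proof of Theorem 2.1 and Corollary 2.2

For a fixed filter $F$ and any atom $\chi$, we have $\|\chi F\|_2\le\|F\|_{\mathbb T}$. The Gaussian tail bound, a union bound over the atoms, and Cauchy–Schwarz for $\varepsilon$ show that, with probability at least $1-\alpha/2$,
$$\|F*(\varepsilon+\sigma\zeta)\|_{*,n}\le C\|F\|_{\mathbb T}\,\sigma(\sqrt L+\varkappa). \tag{9}$$

Let $h\ge1$, and take $\varphi^o$ from Proposition 3.1 for the recurrence of $x$. Here $a\le C$, so $\|\varphi^o\|_{\mathcal A}\le R$ for a suitable $C_1$. Put $F^o=1-z^h\varphi^o$. This polynomial is divisible by $p$, and $n-2m-h\ge n/10\ge s$. Hence $[F^o*x]_t=0$ for all $t>n-m$. In particular,
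$$[\varphi^o*x]_n=x_{n+h},\qquad\operatorname{Res}(\varphi^o)=\|F^o*(\varepsilon+\sigma\zeta)\|_{*,n}.$$
Proposition 2.1 with $\lambda=\operatorname{Res}(\varphi^o)$, together with (2), gives for (Con)
$$|\widehat x_{n+h}-x_{n+h}|\le2R\operatorname{Res}(\varphi^o)+R\|\varepsilon+\sigma\zeta\|_{*,n}.$$
Apply (9) with $F=F^o$ and with $F=1$ to obtain the stated bound.

If $h\le n/s^2$, then $\|F^o\|_{\mathbb T}\le C$. So $\varphi^o$ is feasible for (Dan) on the same event, and Proposition 2.1 applies again. For $h=0$, run the argument with horizon one at time $n-1$.

For the corollary, estimate each $x_t$ by filtering from a window of $\lfloor n/2\rfloor$ observations that ends or begins at $t$, reversing time in the second case. Apply the theorem with failure probability $\alpha/n$ and take a union bound. ∎

### B.3 Proof of Theorem 2.2

**Step 1°: polynomial extrapolation.** The discrete Chebyshev polynomials $Q_k$ are orthogonal on $\{0,\dots,n-1\}$. They are the Hahn polynomials with both parameters zero, and by [KLS10, Section 9.5] they satisfy
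$$\sum_{t=0}^{n-1}Q_k(t)^2=\frac n{2k+1}\prod_{i=1}^k\frac{n+i}{n-i},\qquad Q_k(-h)=\sum_{j=0}^k\binom kj\binom{k+j}j\prod_{i=1}^j\frac{h+i-1}{n-i}.$$
For $k^2\le n$, the first product is at most $C$. Since $\binom kj\binom{k+j}j\ge\binom k{2j}$, we have $Q_k(-h)\ge\frac12(1+\sqrt{h/n})^k$.

Among real polynomials of degree less than $s$ with $\sum_{t=1}^nP(t)^2=1$, let $P$ maximize $P(n+h)$. Expanding $P$ in the basis $Q_k(n-t)$ gives
$$\Lambda:=P(n+h)^2=\sum_{k<s}\frac{Q_k(-h)^2}{\sum_tQ_k(t)^2}\ge c\,\frac{s^2}n\,e^{cs\sqrt{h/n}}. \tag{10}$$

Next apply Theorem 3.1 to $p=(1-z)^s$. For $m<t\le n$, we get $P(t)=[\eta*P]_{t-1}$, so $P(t)^2\le\|\eta\|_2^2$. Time reversal handles $t\le m$. Hence
$$\mu:=\max_{1\le t\le n}P(t)^2\le Cs^2/n .$$

**Step 2°: hiding the polynomial at an unknown frequency.** Let $\varepsilon=0$. We test $x=0$ against
$$x_t^\omega=\sigma bP(t)e^{i\omega(t-n-h)},\qquad\omega\text{ uniform on }[0,2\pi].$$
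Every alternative has $x^\omega_{n+h}=\sigma b\sqrt\Lambda$. Put $\gamma(\omega)=\sum_{t=1}^nP(t)^2e^{i\omega(t-n-h)}$. Then $|\gamma|\le1$ and $\mathbb E|\gamma|^2=\sum_tP(t)^4\le\mu$. The $\chi^2$-divergence of the mixture from the null is
$$\mathbb E\,e^{2b^2\operatorname{Re}\gamma}-1\le(e^{2b^2}-1)\,\mathbb E|\gamma|\le(e^{2b^2}-1)\sqrt\mu ,$$
where the first inequality uses convexity.

Choose $2b^2=\log(1+\mu^{-1/2})$, which is at least $c\log(en/s^2)$. The divergence is then at most one, so the total variation distance is at most $1/2$. Therefore, for one of these signals, the error is at least $\sigma b\sqrt\Lambda/2$ with probability at least $1/4$.

**Step 3°: the perturbation.** The pairs $(x,\varepsilon)=(0,0)$ and $(\sigma\varkappa P,-\sigma\varkappa P)$ give the same distribution of observations. For one of them, the error is at least $\sigma\varkappa\sqrt\Lambda/2$ with probability at least $1/2$.

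Finally, finite differences in $\omega$ show that, on $\{1,\dots,n+h\}$, the polynomial $P$ is a limit of sums of $s$ undamped sinusoids. Replace $P$ in Steps 2° and 3° by a sufficiently close such sum of unit norm. This changes the target values and the total variation distance arbitrarily little. Take the larger of the two lower bounds and use (10). ∎

### B.4 Proof of Theorem 2.3

The procedure is scale equivariant, so assume $\sigma=1$. We choose $c_0$ small and then $C_4$ large, so that $\max(s^2,Cs)\le m\le n/100$. Let $H=1-z\eta$ and $H_q$ be the polynomials of Theorem 3.1 for $p$ and for $q$. Define
$$K=\widehat F\,(H/p)\,q\in\mathcal P_{3m}.$$
Then $K(0)=1$, and $[H*\widetilde y]_t=[K*e]_t$ for $t>3m$. Steps 1°–3° show that, with probability at least $1-\alpha/2$,
$$c\le\widehat\sigma\le C,\qquad\|K\|_{\mathbb T}\le C,\qquad\|K-1\|_2^2\le C\,\frac{s^2+s\log m}m. \tag{11}$$

**Step 1°: concentration of the innovations.** We claim that with probability at least $1-\alpha/2$, for all $\ell\le3m$, all $u\in\mathcal P_\ell$ and all integer intervals $I\subseteq[3m,n]$,
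$$\Big|\sum_{t\in I}|[u*e]_t|^2-|I|\,\|u\|_2^2\Big|\le C\sqrt{\ell nL}\,\|u\|_2^2. \tag{12}$$
For an interval $I'\subseteq[1,n]$, let $e^{I'}$ be $e$ set to zero outside $I'$. Then
$$\|u*e^{I'}\|_2^2=\int_{\mathbb T}|u|^2\Pi,\qquad\Pi(w)=\sum_{t,t'\in I',\ |t-t'|<\ell}e_t\bar e_{t'}w^{t-t'}.$$
For fixed $w$, $\Pi(w)$ is a Hermitian form in $e$. Its trace is $|I'|$, its operator norm is at most $2\ell$, and its squared Frobenius norm is at most $2\ell n$. Since $\ell L\le n$, the Hanson–Wright inequality [RV13] gives $|\Pi(w)-|I'||\le C\sqrt{\ell nL}$ except with probability $\alpha n^{-10}$. Take a union bound over $I'$, $\ell$ and the $8n$-th roots of unity, and extend to all $w\in\mathbb T$ by Bernstein's inequality. This gives
$$\big|\|u*e^{I'}\|_2^2-|I'|\,\|u\|_2^2\big|\le C\sqrt{\ell nL}\,\|u\|_2^2 .$$
For $I=[t_1,t_2]$, take $I'=[t_1-\ell+1,t_2]$. On $I$, the sequence $u*e^{I'}$ equals $u*e$. On each side of $I$, it equals $u*e^{I''}$ for an interval $I''$ of length less than $\ell$. Applying the last display to these three intervals proves (12).

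Work on this event. For $v\in\mathcal P_m$, we have $H*v*y=(vHq/p)*e$ on $J$. Apply (12) on $J$ with its first $m$ points removed, and use $\|H\|_{\mathbb T}\le C$. We obtain
$$\|vHq/p\|_2^2\le C\,\widehat\Gamma(v),\qquad v\in\mathcal P_m. \tag{13}$$
In particular, $\widehat\Gamma$ is positive definite. By construction $\widehat\Gamma\le e\Sigma$, so (13) also holds with $\Sigma$ in place of $\widehat\Gamma$.

**Step 2°: the effect of clipping.** For a block $B=\{b,\dots,b+\ell-1\}$, let $V_B=z^bp\,\mathcal P_{\ell-s}$, with $V_B=\{0\}$ if $\ell\le s$. On multiples of $p$, define the form $\Gamma(pr)=\|qr\|_2^2$. Since $pr*y=qr*e$, (12) and the choice of $c_0$ give
$$e^{-\delta_\ell/6}\Gamma\le\widehat\Gamma\le e^{\delta_\ell/6}\Gamma\quad\text{on }V_B .$$
Thus $\Sigma_B$ is within a factor $e^{\pm7\delta_\ell/6}$ of $\Gamma$ on $V_B$.

For a positive form $D$ on a space $V$ of multiples of $p$, let $\mathcal E(D,V)=\sum_i\log^2\mu_i$, where $\mu_i$ are the eigenvalues of $D$ relative to $\Gamma$. Suppose that all $|\log\mu_i|\le\delta$ and that $V_0\subseteq V$ has codimension at most $j$. Cauchy interlacing, applied separately to the eigenvalues above and below one, gives
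$$\mathcal E(D,V_0)\le\mathcal E(D,V)\le\mathcal E(D,V_0)+2j\delta^2. \tag{14}$$

Let $B$ have halves $B',B''$, and put $V'=V_{B'}\oplus V_{B''}$. This space has codimension at most $2s$ in $\mathcal P_B$ and at most $s$ in $V_B$. The sum is $\Gamma$-orthogonal, because the corresponding filters $qr$ have disjoint supports. Since $\frac76\delta_{\ell/2}+\frac16\delta_\ell\le\delta_\ell$, it follows that
$$e^{-\delta_\ell}\widehat\Gamma\le D_B\le e^{\delta_\ell}\widehat\Gamma\quad\text{on }V'.$$
So at most $2s$ eigenvalues are clipped on each side. Hence $\Sigma_B=D_B$ on a subspace of $V'$ that has codimension at most $5s$ in $V_B$. Using both parts of (14),
$$\mathcal E(\Sigma_B,V_B)\le\mathcal E(\Sigma_{B'},V_{B'})+\mathcal E(\Sigma_{B''},V_{B''})+14s\ell/m .$$
Each level of the dyadic tree adds at most $14s$ in total. Therefore
$$\mathcal E:=\mathcal E(\Sigma,p\mathcal P_{m-s})\le14s\log_2m. \tag{15}$$

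**Step 3°: the spectral factor.** Choose a $\Gamma$-orthonormal basis $pr_1,\dots,pr_{m-s}$ of $p\mathcal P_{m-s}$ that diagonalizes $\Sigma$, with eigenvalues $\mu_i\in[e^{-7/6},e^{7/6}]$. The filters $u_i=qr_i$ form an orthonormal basis of $q\mathcal P_{m-s}$.

The left side of (3) does not depend on the choice of $\Sigma$-orthonormal basis. So we may take $v_i=\mu_i^{-1/2}pr_i$ for $i\le m-s$. Then, on $\mathbb T$,
$$\frac{|K|^2}{\widehat\sigma^2}=\frac{|H|^2}m\sum_{i\le m-s}\frac{|u_i|^2}{\mu_i}+\frac1m\sum_{i>m-s}|v_iHq/p|^2 .$$
Put $\beta=-m^{-1}\sum_i\log\mu_i$, so that $|\beta|\le7/6$. Integrate the last identity, using (13) and the inequality $e^x\le1+x+x^2$ for $|x|\le7/6$. This gives
$$\log\frac{\|K\|_2^2}{\widehat\sigma^2}\le\beta+\frac{\mathcal E+Cs^2}m. \tag{16}$$

For a bound in the other direction, let $\psi=m^{-1}\sum_i|u_i|^2$. This is the function of Lemma A.1 for $q$, with $k=m$. The logarithms of $|p|$, $|q|$ and $|\widehat F|$ all have mean zero on $\mathbb T$. Hence, by concavity of the logarithm,
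$$\log\frac1{\widehat\sigma^2}=\int_{\mathbb T}\log\frac{|\widehat Fq/p|^2}{\widehat\sigma^2}\ge\int_{\mathbb T}\log\Big(\frac1m\sum_i\frac{|u_i|^2}{\mu_i}\Big)\ge\int_{\mathbb T}\log\psi-\sum_i\omega_i\log\mu_i ,$$
where $\omega_i=\int_{\mathbb T}|u_i|^2/(m\psi)$. These weights sum to one, and each is at least $1/m$ because $\psi\le1$. Thus $\sum_i|\omega_i-1/m|=s/m$. Lemma A.1 now gives
$$\log\frac1{\widehat\sigma^2}\ge\beta-\frac{Cs^2}m. \tag{17}$$

Subtracting (17) from (16) and using (15), we get
$$\log\|K\|_2^2\le C(s^2+s\log m)/m\le C .$$
Since $\|K-1\|_2^2=\|K\|_2^2-1$, the third bound in (11) follows. The first follows from (16), (17) and $\|K\|_2\ge1$. For the second, Cauchy–Schwarz and (13) give, for $z\in\mathbb T$,
$$\frac{|K(z)|^2}{\widehat\sigma^2}=\frac1m\max_{\Sigma(v)=1}|(vHq/p)(z)|^2\le3\max_{\Sigma(v)=1}\|vHq/p\|_2^2\le C .$$

**Step 4°: the forecast.** Condition on the observations up to time $n/2$. They determine $K$, $\widehat\sigma$ and the event (11), and they are independent of $(\xi_t)_{t>n/2+s}$. So if $f\in\mathcal P_{3m}$ is determined by them and $t\in\{n,n+1\}$, then $[f*\xi]_t$ is conditionally centered Gaussian with variance $\|fq\|_2^2$.

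Apply this to $f=\chi K/q$ for every atom $\chi$, and to $f=(K-H_q)/q$. Also apply the unconditional Gaussian bound to $[(H_q-1)*e]_{n+1}$, noting that $\|H_q-1\|_2^2\le Cs^2/m$. With total probability at least $1-\alpha$, we have (11) together with
$$\|K*e\|_{*,n}\le C\sqrt L,\qquad|[(K-1)*e]_{n+1}|^2\le C\log(1/\alpha)\,\frac{s^2+s\log m}m .$$
The first bound makes $\eta$ feasible for (Dan), for a suitable $C_3$. Finally,
$$y_{n+1}-\widehat y_{n+1}-e_{n+1}=[(K-1)*e]_{n+1}+[(\eta-\widehat\varphi)*\widetilde y]_n .$$
By Proposition 2.1, the last term has modulus at most $2\lambda\|\eta\|_{\mathcal A}\le Cs\sqrt{L/m}$. Substituting $m\asymp n/L$ completes the proof. ∎

## C Why one Fourier scale is not enough

The estimators of [HJNO15, OHJN21, Ost24] control the $\ell_1$-norm of the unitary discrete Fourier transform of the filter. Theorem 3.1 fails for that norm.

Let $m\ge\max(n_0,s^2)$, and suppose that $\varphi\in\mathcal P_m$ predicts every polynomial of degree less than $s$ exactly, one step ahead. By (10), there is a real polynomial $P$ of degree less than $\lceil s/2\rceil$ with $\sum_{t=1}^mP(t)^2=1$ and $P(m+1)^2\ge cs^2/m$. Applying $\varphi$ to $P^2$ gives
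$$\frac{cs^2}m\le\sum_\tau\varphi_\tau P(m-\tau)^2\le\max_\tau|\varphi_\tau| .$$
By Fourier inversion, the transform of $\varphi$ has $\ell_1$-norm at least $cs^2/\sqrt m$. This confirms the order conjectured in [Ost24] for one-sided filters, and it exceeds the bound of Theorem 3.1 by a factor $s$.
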